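# The Price of Unbiased Auxiliary Data in Federated Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedDDPM corrects a federated diffusion model with auxiliary data drawn from a mixture of locally trained warm-up models. Its analysis assumes that this mixture equals the global data distribution. We ask how accurate the mixture can be if at most a fraction $\alpha$ of its samples may be near-copies of training records. For $N$ clients, each with $m$ samples from a positive $s$-Hölder density in dimension $d$, we determine the minimax total variation error up to logarithmic factors. Up to $m^{2s/d}$ clients, the centralized rate is attainable with a vanishing fraction of near-copies. Beyond that point, for $1/k<\alpha<1/(k-1)$, the error is

$$m^{-s/d}\max\Big\{\big(m^{2s/d}/N\big)^{\frac{\sigma}{2\sigma+kd}},\ m^{-\frac{\sigma}{d(k-1)}}\Big\},\qquad \sigma=\min\Big\{s,\frac{2(s+d)}{d+2}\Big\}.$$

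A copy budget of $1/k$ therefore multiplies the effective dimension by $k$, until a floor is reached. Unrestricted copying corresponds to $k=1$, with no floor. Since $\sigma<s$ when $s>2$, even unrestricted copying then misses the centralized rate.

## I. Introduction

Diffusion models [2] are difficult to train by federated learning when client data are heterogeneous. Peng et al. [1] address this with FedDDPM. Each client first uploads a model trained on its own data. The server samples an auxiliary dataset from these warm-up models and uses it to correct the global model after every round.

The case for this design has two parts. The convergence analysis assumes that the auxiliary data follow the global distribution [1, Assumption 4], and the privacy argument is that a trusted server keeps the synthetic data away from other clients. The two parts are in tension. A warm-up model that resamples its training set is unbiased, but then the auxiliary dataset consists of raw records. Diffusion models do exhibit such copying [3]. A model that smooths its data avoids copying, but its bias need not average out over clients.

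We ask the quantitative question: *how close can the pooled warm-up models come to the global distribution, given a bound on the fraction of samples that nearly copy a training record?*

Our contributions are as follows.

1. We introduce ClusterWarmup, a warm-up rule that places mass $1/k$ near clusters of $k$ training points. The remaining mass is asymptotically distributed like fresh data. We bound the error of the pool for heterogeneous clients.
2. We prove a matching lower bound for every warm-up rule, whatever its architecture or training method. It holds even for identically distributed clients.
3. We determine exactly the limiting fraction of near-copies required for a given number of clients and a given error exponent.

Section II reviews earlier work. Section III presents the model and the algorithm, and Section IV analyzes the algorithm. Section V proves the lower bound. Section VI draws consequences for FedDDPM, and Section VII concludes.

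## II. Related Work

### A. Federated Diffusion Models

Centrally trained diffusion models attain nearly minimax rates for smooth densities [5]. Wu and Huang [6] obtain rates for jointly trained personalized models. For pools of separately trained generators, Moleri et al. [7] bound the error by the average local error, a bound that does not improve with the number of clients.

### B. Averaging and Bias

Averaging undersmoothed local estimators can attain the centralized rate, up to a limit on the number of machines [8], [9]. Our regime $N\le m^{2s/d}$ is an instance of this known effect. Our main results concern larger $N$, where it matters that each uploaded model is a probability distribution. Rosenblatt [10] showed that density estimators cannot be unbiased, and Derumigny and Schmidt-Hieber [11] give general bias–variance lower bounds. Our construction uses multiplicative bias correction [12] and truncated multiscale products of the kind used by Robins et al. [13].

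### C. Memorization in Generative Models

Data copying is formalized in [14]. Vardanyan et al. [15] construct rate-optimal generators that stay away from the empirical distribution.

The closest work is by Bi et al. [4]. They study one generator on finitely many nearly equiprobable cells, and measure the bias of its output law averaged over training sets. They show that small bias forces the output cell to contain about one training point or more on average. They also show that cells containing $k$ points let a generator copy only with probability $1/k$, which produces a staircase of thresholds. This counting mechanism is theirs, and for $s\le2$ their thresholds predict the floor in our rate.

We go beyond [4] in three ways.

- We treat the realized pool of $N$ generators. Averaged bias does not depend on $N$, so it cannot reveal the effective dimension $kd$.
- We treat smooth densities and distance-based copying. This produces the exponent $\sigma$, which has no counterpart in a cell model.
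- Our construction needs only polylogarithmically many clusters per client, which allows it to reach the floor.

Our Lemma 3 combines the score identity of van Trees and fingerprinting arguments [16], [17] with Korovkin's test functions $1,x,|x|^2$ [18].

## III. The ClusterWarmup Algorithm

### A. Preliminaries

**1) The warm-up stage.** Data lie in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$. Fix $s>0$ and $B>1$. Let $\|f\|_{C^s}$ be the largest sup norm of a derivative of order at most $\lceil s\rceil-1$, plus the largest Hölder seminorm, with exponent $s-\lceil s\rceil+1$, of a derivative of that top order.

**Assumption 1** (Smooth client distributions). Client $i\in\{1,\dots,N\}$ holds a set $\mathcal D_i$ of $m$ independent samples from a density $\lambda_i$ in

$$\mathcal P=\{p:\ \textstyle\int p=1,\ p\ge 1/B,\ \|p\|_{C^s}\le B\}.$$

The datasets are independent. The global distribution is $\lambda=N^{-1}\sum_i\lambda_i$.

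**Assumption 2** (Local warm-up). Client $i$ uploads a probability measure $Q_i$ computed from $\mathcal D_i$ and private randomness. The rule may depend on $i$ and on all problem parameters except the unknown densities.

As in [1], auxiliary samples come from $Q=N^{-1}\sum_iQ_i$. We represent one such sample by choosing a uniform client $I$ and drawing $Y\sim Q_I$.

**2) Error and copy rate.** Write $\|\cdot\|_1$ for the total variation norm. Put

$$u=m^{-1/d},\qquad \varepsilon=u^s,\qquad \nu=N\varepsilon^2,\qquad \omega=1/\log m.$$

Here $u$ is the typical spacing of a client's records. For $0<\tau\le1$, define

$$\mathrm{Err}=\sup\mathbb E\|Q-\lambda\|_1,\qquad \mathrm{Bias}=\sup\|\mathbb EQ-\lambda\|_1,$$

$$\mathrm{Copy}_\tau=\sup\mathbb P\big(\operatorname{dist}(Y,\mathcal D_I)\le\tau u\big),$$

with suprema over $\lambda_1,\dots,\lambda_N\in\mathcal P$. Jensen's inequality gives $\mathrm{Bias}\le\mathrm{Err}$. A fresh sample has copy rate $O(\tau^d)$. The rate quoted in the abstract is for $\tau=1/\log m$.

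Over all losses with gradient norm at most one, the largest gap between the expected gradients under $Q$ and $\lambda$ is $\|Q-\lambda\|_1$. Thus $\mathrm{Err}$ measures the worst-case violation of [1, Assumption 4].

**3) Conventions.** Constants $c,C$ may depend on $s,d,B$ and on parameters declared fixed, but not on $m,N,\tau$ or the bandwidth. We write $x\lessapprox y$ for $x\le y\log^Cm$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-a})$ for every $a$, uniformly in the density and bandwidth. Throughout, $m$ is sufficiently large.

### B. Algorithm Description

Fix two smooth kernels of integral one.

- $K$ is even, nonnegative and supported in $\{1<|x|<2\}$.
- $L$ is supported in the unit ball and has vanishing moments of orders $1,\dots,\lceil s\rceil$.

Write $K_h=h^{-d}K(\cdot/h)$, and similarly for $L$. Fix an integer $k\ge1$ and $A\ge1$. The algorithm takes a relative bandwidth $\rho$ satisfying

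$$m^{-A}\le\rho\le1,\qquad\text{and, if }k\ge2,\qquad m\rho^{d(k-1)}\ge\log^{2k+2}m.\tag{1}$$

Set $h=\rho u$, $H=u\log^4m$ and $\eta=\min(s,1)/(5d)$. Fix an integer $J$ with $\eta J\ge2s/d+As$.

The client splits its data into a bounded number of disjoint blocks of equal size, each of order $m$. A symbol $\hat P$ denotes the empirical measure of a block. Different labels, and different steps, use different blocks.

**Algorithm 1: ClusterWarmup$(k,\rho)$**

1. *Pilot.* Let $\pi$ be $L_{\sqrt u}*\hat P$ clipped to $[1/B,B]$.

2. *Carrier.* Let $U_t=K_h*\hat P_t$ and $U=U_1\cdots U_k$. Let $\hat g$ and $\hat g_{a,t}$ be copies of $L_H*K_h*\hat P$ on further blocks. Put
$$W=\prod_{a=1}^{k-1}\Big[\frac1\pi\sum_{j=0}^J\prod_{t=1}^j\Big(1-\frac{\hat g_{a,t}}\pi\Big)\Big],\qquad 
\phi=\frac{WU}k+\Big(1-\frac1k\Big)\hat g+\frac1k\Big(1-\int WU\Big).$$
Repeat this step on new blocks to obtain $\phi'$.

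3. *Correction.* If $s\le2$, put $V=0$. Otherwise let $H_i=2^{-i}H$, $\Delta_0=L_H$, and $\Delta_i=L_{H_i}-L_{H_{i-1}}$ for $i\ge1$. Let $\Lambda$ be the largest integer with $2^{\Lambda(d+2)}\le\rho^{-2}$. Put
$$\hat D_i=(\Delta_i-\Delta_i*K_h)*\hat P_0,\qquad \hat e_{t,i}=\mathbf 1\{i=0\}-\frac{\Delta_i*K_h*\hat P_t}{\pi},$$
$$V=\frac1\pi\sum_{j=0}^J\ \sum_{i_0+\dots+i_j\le\Lambda}\hat D_{i_0}\prod_{t=1}^j\hat e_{t,i_t}.$$

4. *Upload.* Form
$$q=\Big(\frac12+V\Big)\phi+\Big(\frac12-\int\phi V\Big)\phi'.$$
Upload $q$ if it is nonnegative, and the uniform density otherwise.

By construction, $\int\phi=\int\phi'=\int q=1$. For $k=1$, the carrier is simply $\phi=U$.

To see the idea, let $p$ be the client's density, $p_h=K_h*p$ and $g=L_H*p_h$. The product $U$ is supported near clusters of $k$ records and has mean $p_h^k$. The weight $W$ estimates $g^{1-k}$. The carrier then uses the expansion

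$$\tfrac1k\,p_h^kg^{1-k}+\big(1-\tfrac1k\big)g=p_h+O\big((p_h-g)^2\big).\tag{2}$$

A component of mass $1/k$ thus supplies all the fine-scale information. The correction $V$ removes as much of the remaining bias $p-p_h$ as positivity allows.

## IV. Error Analysis of ClusterWarmup

Let $\sigma=\min\{s,\,2(s+d)/(d+2)\}$, which equals $s$ exactly when $s\le2$. Define

$$R_k=\varepsilon\max\Big\{\nu^{-\frac{s}{2s+d}},\ \nu^{-\frac{\sigma}{2\sigma+kd}},\ u^{\frac{\sigma}{k-1}}\Big\},\qquad R_{k,\tau}=\max\big\{R_1,\min(R_k,\varepsilon\tau^\sigma)\big\}.$$

The last entry in $R_k$ is omitted when $k=1$. Always $R_k\ge R_1$. For $\nu\le1$, both $R_k$ and $R_{k,\tau}$ equal the centralized rate $(Nm)^{-s/(2s+d)}$. For $\nu>1$,

$$R_k=\varepsilon\rho_k^\sigma,\qquad \rho_k=\max\big\{\nu^{-1/(2\sigma+kd)},\,u^{1/(k-1)}\big\},\tag{3}$$

again omitting the last entry when $k=1$.

**Theorem 1.** Fix $k\ge1$ and $A\ge1$. Under Assumptions 1 and 2, for $N\le m^A$ and $0<\tau\le1$:

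(a) some rule has $\mathrm{Err}\lessapprox R_k$ and $\mathrm{Copy}_\tau\le1/k+C(\tau^d+\omega)$;

(b) some rule has $\mathrm{Err}\lessapprox\max\{R_1,\varepsilon\tau^\sigma\}$ and $\mathrm{Copy}_\tau\le C(\tau^d+\omega)$.

Choosing between the two rules gives $\mathrm{Err}\lessapprox R_{k,\tau}$.

The proof uses two lemmas, established in the Appendix. Call the pilot *good* if $\|\pi-p\|_\infty\le m^{-\eta}$. This holds w.o.p. Both lemmas assume (1) and hold conditionally on any good pilot, uniformly in that pilot.

**Lemma 1** (Carrier). If $k=1$, then $\mathbb E\phi=p_h$. If $k\ge2$, then $\|\mathbb E\phi-p_h\|_\infty\le CH^{2s}$. In both cases $\mathbb EU(y)^2\le C\rho^{-dk}$ for every $y$, and w.o.p.

$$(1-1/k)(1-C\omega)\,p\le\phi\le C(1+U).$$

**Lemma 2** (Correction). W.o.p. $\|V\|_\infty\le C\omega$. Moreover,

$$\|\mathbb EV-(p-p_h)/p_h\|_\infty\lessapprox\varepsilon\rho^\sigma.$$

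**Proof of Theorem 1.** We first analyze Algorithm 1 under (1). All functions in it are deterministically bounded by $m^C$. Hence exceptional events, including the fallback to the uniform density, change first and second moments by less than any power of $1/m$.

*Bias.* Condition on a good pilot, so that $\phi,\phi',V$ are independent. With $\bar\phi=\mathbb E\phi$ and $\bar V=\mathbb EV$,

$$\mathbb Eq=\bar\phi+\bar\phi\bar V-\bar\phi\int\bar\phi\bar V.$$

If $k\ge2$, then (1) gives $\rho\ge u$, so $H^{2s}\lessapprox\varepsilon\rho^\sigma$. The lemmas therefore give $\bar\phi=p_h$ and $\bar\phi\bar V=p-p_h$, up to uniform errors $\lessapprox\varepsilon\rho^\sigma$. Since $\int(p-p_h)=0$, we obtain $\|\mathbb Eq-p\|_\infty\lessapprox\varepsilon\rho^\sigma$.

*Positivity and copying.* W.o.p., $\phi$ and $\phi'$ are probability densities and $|\int\phi V|\le\|V\|_\infty\le C\omega$. Hence

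$$(1-1/k)(1-C\omega)\,p\le q\le\phi+\phi'.\tag{4}$$

Let $E$ be the union of the balls of radius $\tau u$ around the client's records. Then $\int_Ep\le C\tau^d$. Applying the left side of (4) on the complement of $E$ gives $\int_Eq\le1/k+C(\tau^d+\omega)$.

*Variance.* By (4) and Lemma 1, the uploaded density has second moment at most $C\rho^{-dk}$ at every point. The clients are independent, so

$$\mathrm{Err}\lessapprox\varepsilon\rho^\sigma+(N\rho^{dk})^{-1/2}.\tag{5}$$

The first term dominates whenever $\rho\ge\nu^{-1/(2\sigma+kd)}$.

*The case $\nu>1$.* For (a), take $\rho=\rho_k$, increased by a logarithmic factor if needed to satisfy (1). Then (3) and (5) give the claim.

For (b), run the algorithm with $k=1$ and $\rho=\max\{\rho_1,\tau\}$. The error bound follows from (5). A sample from $\phi$ is $X+hZ$, where $X$ is a record and $Z\sim K$. It lies farther than $h\ge\tau u$ from $X$, and it is independent of the other $m-1$ records. Thus $\mathbb E\int_E\phi\le C\tau^d$. The same holds for $\phi'$, and (4) bounds the copy rate.

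*The case $\nu\le1$.* Each client uploads $L_t*\hat P$ with $t=\max\{H,(Nm)^{-1/(2s+d)}\}$, using the same fallback. By (8) and (9) in the Appendix, this equals $p+O(\omega)$ w.o.p. So $\mathrm{Copy}_\tau\le C(\tau^d+\omega)$, and

$$\mathrm{Err}\le Ct^s+C(Nmt^d)^{-1/2}\lessapprox R_1.$$

This proves both parts. ∎

**Remark 1.** Inequality (4) is stronger than a distance bound. W.o.p. over the data, a sample from $Q_i$ can be coupled to equal a fresh draw from $\lambda_i$ with probability $1-1/k-o(1)$. So part (a) applies to any copy detector that flags fresh data with vanishing probability. This guarantee concerns generated samples; it does not limit what the uploaded parameters reveal.

## V. The Matching Lower Bound

**Theorem 2.** Fix $k\ge1$ and $\alpha\in[0,1]$ with $(k-1)\alpha<1$. Under Assumptions 1 and 2, for all $N\ge1$ and $0<\tau\le1$, every rule with $\mathrm{Copy}_\tau\le\alpha$ satisfies

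$$\mathrm{Err}\ge cR_{k,\tau}.$$

If $k\ge2$, it also satisfies $\mathrm{Bias}\ge c\,\varepsilon\min\{\tau,u^{1/(k-1)}\}^\sigma$.

Together, Theorems 1 and 2 identify the minimax error as $R_{k,\tau}$, up to logarithms, whenever $\tau\to0$, $N$ is polynomial in $m$, and $1/k<\alpha<1/(k-1)$. With no copy constraint, the minimax error is $R_1$.

For the proof, give all clients the same density $p$. For $0<\rho\le1$, let

$$n_\rho=\#\{x\in\mathcal D_I:|x-Y|\le\rho u\}.$$

**Lemma 3** (Small bias requires nearby records). For each $\delta\in(0,1)$ there is $c_\delta\in(0,1]$ with the following property. If $\mathrm{Bias}\le c_\delta\varepsilon\rho^\sigma$, then $\mathbb En_\rho\ge1-\delta$ for some $p\in\mathcal P$.

**Lemma 4** (An accurate pool puts little mass near rare clusters). For every $p\in\mathcal P$,

$$\mathbb E\big[n_\rho\mathbf 1\{n_\rho\ge k\}\big]\le C\min\Big\{m\rho^{d(k-1)},\ \rho^{dk}+\frac1m+\mathrm{Err}\cdot\big(\log m+\sqrt{N\rho^{dk}}\big)\Big\}.$$

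**Proof of Theorem 2.** We use the classical consequence of Assouad's lemma [19], [20] that any estimator based on $n$ independent samples has worst-case expected $\|\cdot\|_1$ error at least $cn^{-s/(2s+d)}$ over $\mathcal P$. Taking $n=Nm$ proves the bound on $\mathrm{Err}$ for $\nu\le1$.

Let $\nu>1$ and $\delta=(1-(k-1)\alpha)/3$. For a small constant $\gamma\in(0,1)$, put $\rho=\gamma\rho_1$ if $k=1$, and $\rho=\gamma\min\{\tau,\rho_k\}$ otherwise. Suppose that $\mathrm{Err}\le c_\delta\varepsilon\rho^\sigma$, and take $p$ from Lemma 3. We have

$$n_\rho\le(k-1)\mathbf 1\{n_\rho\ge1\}+n_\rho\mathbf 1\{n_\rho\ge k\}.$$

When $k\ge2$, the inequality $\rho\le\tau$ gives $\mathbb P(n_\rho\ge1)\le\alpha$. So for every $k$,

$$\mathbb E\big[n_\rho\mathbf 1\{n_\rho\ge k\}\big]\ge2\delta.\tag{6}$$

There are two cases.

- If $k\ge2$ and $\rho_k=u^{1/(k-1)}$, then $m\rho^{d(k-1)}\le\gamma$.
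- Otherwise $\rho\le\gamma\nu^{-1/(2\sigma+kd)}$. Then $\rho^{dk}\le\gamma$ and $\mathrm{Err}^2N\rho^{dk}\le\nu\rho^{2\sigma+dk}\le\gamma$. Also $\mathrm{Err}\log m\le\varepsilon\log m\to0$.

In either case, Lemma 4 contradicts (6) for small $\gamma$ and large $m$. Thus $\mathrm{Err}\ge cR_1$ for every rule, and $\mathrm{Err}\ge c\min\{R_k,\varepsilon\tau^\sigma\}$ under the copy constraint. These bounds combine to give $cR_{k,\tau}$.

For the bias bound, take $\rho=\gamma\min\{\tau,u^{1/(k-1)}\}$ and suppose that $\mathrm{Bias}\le c_\delta\varepsilon\rho^\sigma$. Then (6) holds again, and it contradicts the first bound of Lemma 4 for any $N$. ∎

**Remark 2.** The bias bound extends to weaker metrics. The test function in the proof of Lemma 3 has $C^v$ norm at most $C\ell^{-v}(1+\ell^2/h^2)$. If bias is measured only against the unit ball of $C^v$, the same proof gives the bias bound with $s+v$ replacing $s$ in $\varepsilon$ and $\sigma$. We do not claim a matching upper bound for these metrics.

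## VI. Consequences for FedDDPM

Let $N=\lfloor m^\kappa\rfloor$ for fixed $\kappa>0$. Let $\tau\to0$ with $\tau=m^{-o(1)}$.

### A. When the Centralized Rate Is Attainable

**Corollary 1.** Consider attaining $(Nm)^{-s/(2s+d)}$ up to a factor $m^{o(1)}$.

1. If $\kappa\le2s/d$, this is possible with $\mathrm{Copy}_\tau\to0$.
2. If $\kappa>2s/d$ and $s\le2$, it is possible, but only with $\mathrm{Copy}_\tau\to1$.
3. If $\kappa>2s/d$ and $s>2$, it is impossible.

**Proof.** The first claim is Theorem 1(b). Now let $\kappa>2s/d$. Then $R_{2,\tau}$ exceeds $R_1$ by a power of $m$. Moreover, $R_1$ equals the centralized rate if $s\le2$, and exceeds it by a power of $m$ if $s>2$. Apply Theorem 1(a) with $k=1$, and Theorem 2 with $k=1,2$. ∎

### B. The Required Fraction of Near-Copies

**Corollary 2.** Fix $\beta>s/d$ and put

$$k_*=\Big\lfloor\min\Big\{\frac{\sigma(\kappa-2\beta)}{d\beta-s},\ 1+\frac{\sigma}{d\beta-s}\Big\}\Big\rfloor.$$

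If $k_*\le0$, no rule has $\mathrm{Err}\le m^{-\beta+o(1)}$. Otherwise, the least possible value of $\liminf\mathrm{Copy}_\tau$ among such rules is exactly $1/k_*$.

**Proof.** Comparing exponents shows that $R_k=O(m^{-\beta})$ if $1\le k\le k_*$. For larger $k$, both $R_k$ and $\varepsilon\tau^\sigma$ exceed $m^{-\beta}$ by a power of $m$. If $k_*\le0$, apply Theorem 2 with $k=1$. Otherwise apply Theorem 1(a) with $k_*$ and Theorem 2 with $k_*+1$. ∎

Table I illustrates the three regimes.

**Table I.** Optimal exponent $\beta$ in $\mathrm{Err}=m^{-\beta+o(1)}$ for $s=4$ and $d=8$, so that $\sigma=2.4$.

| Clients | Centralized | No copy limit | $\alpha=0.6$ | $\alpha=0.4$ | $\alpha\to0$ |
|---|---|---|---|---|---|
| $m^{1/2}$ | 0.375 | 0.375 | 0.375 | 0.375 | 0.375 |
| $m^{2}$ | 0.750 | 0.688 | 0.615 | 0.583 | 0.500 |
| $m^{5}$ | 1.500 | 1.250 | 0.800 | 0.650 | 0.500 |

### C. Scope

The lower bound applies to every local warm-up model, including DDPMs. It concerns the mixture from which FedDDPM samples, and does not constrain a server that transforms that mixture further.

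The upper bound is statistical: we do not claim that ordinary denoising training finds Algorithm 1. It also requires densities bounded below, so it does not cover clients with disjoint supports. Constants depend on $d$, and at the boundary budgets $\alpha=1/k$ our rule may exceed the budget by $o(1)$.

## VII. Conclusion

We determined how accurate the auxiliary distribution of FedDDPM can be under a limit on near-copies. With at most $m^{2s/d}$ clients, centralized accuracy requires no excess copying. With more clients, any polynomial improvement on the error $m^{-s/d}$ forces a positive fraction of near-copies. A budget of $1/k$ raises the effective dimension to $kd$, and nonnegativity lowers the effective smoothness to $\sigma$. Sharp rates in weaker metrics, and for densities that may vanish, remain open.

## Appendix: Proofs of Lemmas 1–4

### A. Preliminary Estimates

Taylor expansion gives, for $0<v\le s$,

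$$\|f-K_h*f\|_\infty\le Ch^2\|\nabla^2f\|_\infty,\qquad \|p-p_h\|_\infty\le Ch^{\min(s,2)},\tag{7}$$

$$\|f-L_t*f\|_\infty\le Ct^v\|f\|_{C^v}.\tag{8}$$

Let $G$ be supported in a ball of radius $t$, bounded by $M$, and Lipschitz with constant at most $Mm^C$. Then $G(y-X)$ has variance at most $CM^2t^d$. Apply Bernstein's inequality with failure probability $2e^{-\log^2m}$ on a net of polynomial size. This gives, w.o.p.,

$$\|G*(\hat P-p)\|_\infty\le\frac{CM}m\big(\sqrt{mt^d}\log m+\log^2m\big).\tag{9}$$

Consequently, the following hold w.o.p.

- The pilot is good, because its error is $O(u^{s/2}+m^{-1/4}\log m)$.
- Every copy of $\hat g$ equals $p+O(\omega)$ uniformly.
- $\|U_t\|_\infty\le C\rho^{-d}\log^2m$.
- Every ball of radius $3H$ has $\hat P$-mass at most $CH^d$. For this, apply (9) to a smooth majorant of its indicator.

For a good pilot, both $1-g/\pi$ and $1-p_h/\pi$ are $O(m^{-\eta})$ uniformly. By the choice of $J$, their $(J+1)$-st powers are $O(\varepsilon^2\rho^\sigma)$.

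### B. Proof of Lemma 1

We have $\mathbb EU_t(y)^2\le B^2+C/(mh^d)\le C\rho^{-d}$. Independence gives the bound on $\mathbb EU(y)^2$. For $k=1$ the other claims are immediate, so let $k\ge2$.

*Mean.* Each factor of $W$ has mean

$$\frac1\pi\sum_{j=0}^J(1-g/\pi)^j=\frac{1-(1-g/\pi)^{J+1}}g=\frac1g+O(\varepsilon^2).$$

Therefore $\mathbb E[WU]=p_h^kg^{1-k}+O(\varepsilon^2)$. Set

$$b=\tfrac1kp_h^kg^{1-k}+(1-\tfrac1k)g-p_h.$$

By (2) and (8), $\|b\|_\infty\le CH^{2s}$. Also $\int b=\frac1k(\int p_h^kg^{1-k}-1)$. Hence

$$\mathbb E\phi=p_h+b-\int b+O(\varepsilon^2)=p_h+O(H^{2s}).$$

*Total mass.* W.o.p., $W=(1+O(\omega))p^{1-k}$ uniformly. Define

$$T_j=\int p^{1-k}p_h^{k-j}\prod_{t\le j}U_t,\qquad 0\le j\le k.$$

Then $T_0=1+O(m^{-\eta})$. Since $K$ is even, $T_j=\int F_j\,d\hat P_j$ for $j\ge1$, where

$$F_j=K_h*\Big(p^{1-k}p_h^{k-j}\prod_{t<j}U_t\Big)\ge0.$$

The function $F_j$ is independent of $\hat P_j$ and satisfies $\int F_jp=T_{j-1}$. By (1), w.o.p.

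$$\|F_j\|_\infty\le C(\rho^{-d}\log^2m)^{k-1}\le Cm/\log^4m.$$

Given the earlier blocks, $F_j(X)$ has variance at most $\|F_j\|_\infty T_{j-1}$. As long as $T_{j-1}\le2$, Bernstein's inequality gives $|T_j-T_{j-1}|\le C\omega$ w.o.p. Induction on $j$ yields $T_k=1+O(\omega)$, and hence $\int WU=1+O(\omega)$.

It follows that w.o.p.

$$\phi=WU/k+(1-1/k)p+O(\omega),\qquad 0\le WU\le CU.$$

Since $1/B\le p\le B$, both pointwise bounds follow. ∎

### C. Proof of Lemma 2

For $s\le2$, the claim follows from (7). Let $s>2$.

*Size.* By (7), the kernel $\Delta_i-\Delta_i*K_h$ is bounded by $Ch^2H_i^{-d-2}$. The kernel $\Delta_i*K_h$ is bounded by $CH_i^{-d}$. Both are supported in a ball of radius $3H$. Thus w.o.p., simultaneously for all $i$,

$$\|\hat D_i\|_\infty\le C(h/H)^22^{i(d+2)},\qquad \|\hat e_{t,i}\|_\infty\le C2^{id}.$$

Summing the geometric series gives

$$\|V\|_\infty\le C(h/H)^22^{\Lambda(d+2)}\le C(u/H)^2\le C\omega.$$

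*Mean.* Put $D_i=\mathbb E\hat D_i$ and $e_i=\mathbb E\hat e_{t,i}$. Then $\|D_0\|_\infty\le Ch^2$ and $\|e_0\|_\infty\le C$. For $i\ge1$, (7) and (8) give

$$\|D_i\|_\infty\le Ch^2\|\Delta_i*\nabla^2p\|_\infty\le Ch^2H_i^{s-2},\qquad \|e_i\|_\infty\le CH_i^s\le CH_i^{s-2}.$$

The series $\sum_iD_i=p-p_h$ and $\sum_ie_i=1-p_h/\pi$ converge absolutely and uniformly. The factors in each product defining $V$ use different blocks, so their means multiply. Without the restriction $i_0+\dots+i_j\le\Lambda$, the sum of these products of means would be

$$\frac{p-p_h}\pi\sum_{j=0}^J(1-p_h/\pi)^j=\frac{p-p_h}{p_h}+O(\varepsilon^2\rho^\sigma).$$

An omitted product has index sum $n>\Lambda\ge0$, so at least one of its indices is positive. It is therefore bounded by $Ch^2H^{s-2}2^{-(s-2)n}$. There are at most $C(n+1)^J$ products with index sum $n$. Since $\Lambda=O(\log m)$, the omitted total is at most

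$$Ch^2H^{s-2}(\Lambda+1)^J2^{-(s-2)\Lambda}\lessapprox u^s\rho^{2+\frac{2(s-2)}{d+2}}=\varepsilon\rho^\sigma.\qquad∎$$

### D. Proof of Lemma 3

It suffices to prove $\mathbb En_\rho\ge1-6\delta$ for small $\delta$. Constants here may depend on $\delta$. Put $h=\rho u$. Let $\mu=1$ if $s\le2$ and $\mu=2/(d+2)$ otherwise, so that $\sigma=2+\mu(s-2)$.

Choose $\ell$ between $\frac12c_0u\rho^\mu$ and $c_0u\rho^\mu$ with $1/\ell$ an integer. For a sufficiently small constant $c_0$,

$$\ell^d\le\delta,\qquad \frac{d\,m\,\ell^{d+2}}{h^2}\le\delta,\qquad \ell^{-s}\Big(1+\frac{\ell^2}{h^2}\Big)\le\frac C{\varepsilon\rho^\sigma}.\tag{10}$$

*A test kernel.* Partition the torus into cubes $z$ of side $\ell$. Write $x'\in[0,1)^d$ for the rescaled position of $x$ in its cube. Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\delta$. For $x,y$ in the same cube, define

$$\Phi(x,y)=\chi(x')\chi(y')\Big(1-\frac{\ell^2\|x'-y'\|_2^2}{h^2}\Big),$$

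and set $\Phi=0$ otherwise. Then $-d\ell^2/h^2\le\Phi(x,y)\le\mathbf 1\{|x-y|\le h\}$. The centered kernel $\Phi^\circ(x,y)=\Phi(x,y)-\int\Phi(v,y)\,dv$ therefore satisfies

$$\Phi^\circ(x,y)\le\mathbf 1\{|x-y|\le h\}+\frac{d\,\ell^{d+2}}{h^2},\qquad \Phi^\circ(y,y)\ge\chi(y')^2-\ell^d.\tag{11}$$

Expanding the square gives $\Phi(x,y)=\sum_{z,t}\psi_{z,t}(x)f_{z,t}(y)$. On the cube $z$, the $d+2$ functions $\psi_{z,t}$ are $\chi(x')$ times $1,x_1',\dots,x_d',\|x'\|_2^2$. Both $\psi_{z,t}$ and $f_{z,t}$ are smooth and vanish outside $z$, and $|f_{z,t}|\le C(1+\ell^2/h^2)$.

*A prior.* Let $\psi^\circ_{z,t}=\psi_{z,t}-\int\psi_{z,t}$, and define

$$p_\theta=1+a\sum_{z,t}\theta_{z,t}\psi^\circ_{z,t},\qquad a=a_0\ell^s.$$

The $\theta_{z,t}$ are independent and uniform on $[-1,1]$. The cubes are disjoint, so $\|p_\theta-1\|_{C^s}\le Ca_0$. For small $a_0$, every $p_\theta$ belongs to $\mathcal P$ and is at least $1-\delta$.

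Give all clients the density $p_\theta$, and write $\mathcal D_I=(X_1,\dots,X_m)$. The conditional law of $Y$ given these points does not depend on $\theta$. Thus

$$b_{z,t}(\theta)=\mathbb E_\theta f_{z,t}(Y)-\int f_{z,t}p_\theta$$

is a polynomial in $\theta$. Differentiating the product likelihood gives

$$\frac1a\frac{\partial b_{z,t}}{\partial\theta_{z,t}}=\mathbb E_\theta\Big[f_{z,t}(Y)\sum_{j=1}^m\frac{\psi^\circ_{z,t}(X_j)}{p_\theta(X_j)}\Big]-\int f_{z,t}\psi^\circ_{z,t}.\tag{12}$$

*Integration by parts.* Fix $w\in C_c^\infty((-1,1)^{d+2})$ with $0\le w\le1$ and average at least $1-\delta$. Write $\theta_z=(\theta_{z,t})_t$, and put $w_\theta(y)=w(\theta_z)$ for $y\in z$. Multiply (12) by $w(\theta_z)$, sum over $z,t$, and average over the prior. Denote this average by $\langle\cdot\rangle$.

Integration by parts turns the left side into

$$-\frac1a\Big\langle\int F_\theta\,d(\mathbb E_\theta Q-p_\theta)\Big\rangle,\qquad F_\theta=\sum_{z,t}\partial_tw(\theta_z)f_{z,t}.$$

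Disjointness of the cubes gives $\|F_\theta\|_\infty\le C(1+\ell^2/h^2)$. By (10), the left side has absolute value at most $C\,\mathrm{Bias}/(\varepsilon\rho^\sigma)$. This is at most $\delta$ when $c_\delta$ is small.

The right side equals

$$\Big\langle\mathbb E_\theta\Big[w_\theta(Y)\sum_j\frac{\Phi^\circ(X_j,Y)}{p_\theta(X_j)}\Big]-\int w_\theta(y)\Phi^\circ(y,y)\,dy\Big\rangle.$$

By (10) and (11), it is at most

$$\frac{\langle\mathbb E_\theta n_\rho\rangle+\delta}{1-\delta}-(1-\delta)^2+\delta.$$

Comparing the two sides gives $\langle\mathbb E_\theta n_\rho\rangle\ge(1-\delta)(1-4\delta)-\delta\ge1-6\delta$. Some $\theta$ attains at least this value. ∎

### E. Proof of Lemma 4

Put $h=\rho u$. We bound each term in

$$\mathbb E\big[n_\rho\mathbf 1\{n_\rho\ge k\}\big]\le k\sum_{j\ge k}\mathbb P(n_\rho\ge j).$$

If $n_\rho\ge j$, some record of client $I$ has $j-1$ others within distance $2h$. A union bound gives

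$$\mathbb P(n_\rho\ge j)\le m\,\frac{(C\rho^d)^{j-1}}{(j-1)!}.\tag{13}$$

Summing over $j\ge k$ proves the first bound.

For the second, partition the torus into finitely many cells $z$ of diameter at most $h$. Fix $j$. Let $A_{i,z}$ be the event that at least $j$ records of client $i$ lie within distance $h$ of $z$. Then

$$\mathbb P(A_{i,z})\le v_j:=(C\rho^d)^j/j!.$$

With $Z_{i,z}=Q_i(z)-\mathbb EQ_i(z)$,

$$\mathbb P(n_\rho\ge j)\le\frac1N\sum_{i,z}\mathbb E\big[Q_i(z)\mathbf 1_{A_{i,z}}\big]\le v_j+\frac1N\sum_{i,z}\mathbb E\big[|Z_{i,z}|\mathbf 1_{A_{i,z}}\big].\tag{14}$$

Fix $z$ and drop it from the notation. The $Z_i$ are independent and centered. Symmetrization and Khintchine's inequality [21] give

$$\mathbb E\Big(\sum_iZ_i^2\Big)^{1/2}\le2\sqrt2\,\mathbb E\Big|\sum_iZ_i\Big|.$$

Let $S_i=\sum_{i'\ne i}\mathbf 1_{A_{i'}}$. By Cauchy–Schwarz,

$$\Big(\sum_iZ_i^2\Big)^{1/2}\ge\sum_i\frac{|Z_i|\mathbf 1_{A_i}}{\sqrt{1+S_i}}.$$

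The variable $S_i$ is independent of $(Z_i,\mathbf 1_{A_i})$ and has mean at most $Nv_j$. Jensen's inequality now yields

$$\sum_i\mathbb E\big[|Z_i|\mathbf 1_{A_i}\big]\le2\sqrt2\,\sqrt{1+Nv_j}\ \mathbb E\Big|\sum_iZ_i\Big|.$$

Sum over cells, and use

$$\frac1N\sum_z\mathbb E\Big|\sum_iZ_{i,z}\Big|\le\mathbb E\|Q-\mathbb EQ\|_1\le2\,\mathrm{Err}.$$

Then (14) becomes

$$\mathbb P(n_\rho\ge j)\le v_j+4\sqrt2\,\mathrm{Err}\cdot\big(1+\sqrt{Nv_j}\big).\tag{15}$$

Use (15) for $k\le j\le1+\log m$, noting that $\sum_{j\ge k}v_j\le C\rho^{dk}$ and $\sum_{j\ge k}\sqrt{v_j}\le C\rho^{dk/2}$. By (13), all larger $j$ together contribute $O(1/m)$. This proves the second bound. ∎
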